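# Remembering the Walk: Sign-Free Partition Functions from $\sqrt\beta$ Rows of the Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walks can estimate the partition function $\mathcal Z=\mathrm{tr}(e^{-\beta H})$ of $n$ spins without storing $H$, but their variance grows exponentially with $\beta\|H\|$. We ask how many rows of $H$ an estimator has to read. For sign-free (stoquastic) Hamiltonians with spectrum in $[0,1]$, we prove that $\Theta(\sqrt\beta/\epsilon^2)$ rows are necessary and sufficient to estimate $\mathcal Z/2^n$ within $\epsilon$. The upper bound is independent of dimension and sparsity, whereas earlier dimension-free bounds were exponential in $\sqrt\beta$ or $\beta$. It is attained by an unbiased walk that remembers the rows it has read. The lower bound holds for a transverse-field model on a relabelled hypercube. We also estimate $\mathcal Z$ to relative error at any temperature in time $2^n\,\mathrm{poly}(n,\beta,1/\epsilon)$, using memory polynomial in $n$ and $\beta$. Earlier algorithms with this running time store vectors of length $2^n$.

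## 1 Introduction

The partition function $\mathcal Z=\mathrm{tr}(e^{-\beta H})$ determines the thermodynamics of a quantum system. For $n$ spins, $H$ has $N=2^n$ rows. Each row is easy to generate, but there are too many to store.

The Hypercube Walk Estimator (HWE) of Dubey, Sehanobish and Choromanski [11] generates only the rows met by weighted random walks. It is unbiased and needs little memory. Its sample bound, however, is exponential in $\beta n$, so at low temperature it far exceeds the number of rows in the whole matrix. This raises the question studied here: *how much of the matrix must a matrix-free estimator read?*

**Setting and Models.** A *row query* at a configuration, or *site*, $x$ returns the positions and values of the nonzero entries in row $x$. Rows have at most $s$ such entries. We call a real symmetric $H$ *sign-free* if its off-diagonal entries are nonpositive. This covers the transverse field Ising model (TFIM) and the quantum Sherrington–Kirkpatrick (SK) model with couplings of any sign, and the bipartite XXZ antiferromagnet.

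Given an interval $[E,E+\Lambda]$ containing the spectrum, put

$$A=I-\frac{H-E}{\Lambda},\qquad \tau=\beta\Lambda,\qquad z=\frac1N\,\mathrm{tr}\,e^{-\beta(H-E)}\in(0,1].$$

The matrix $A$ is symmetric and entrywise nonnegative, and its spectral norm is at most 1. Its row sums can still be as large as $\sqrt s$. All algorithms below succeed with probability at least $2/3$.

**Contributions.**

- **Optimal number of rows.** We give an unbiased estimator of $z$ that has variance $O(1)$ and reads $O(\sqrt{1+\tau})$ rows in expectation (Theorem 3.3). Thus $O(\sqrt{1+\tau}/\epsilon^2)$ rows give additive error $\epsilon$. No classical algorithm does better by more than a constant factor (Theorem 4.1).
- **Temperature-independent relative variance.** A variant has relative variance at most $64/z$ and reads at most $1+\tau$ rows in expectation. If $E$ is the ground energy, then $64/z\le 64N$ for every $\beta$.
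- **Polynomial space at any temperature.** Without knowing the ground energy, we estimate $\mathcal Z$ to relative error $\epsilon$ in time $N\,\mathrm{poly}(n,s,\tau,1/\epsilon)$ while storing $O(\tau+\log(N/\epsilon))$ configurations (Corollary 3.2).

The first bound is smaller than the length, about $\tau$, of a single walk in the power series for $z$. Three facts make this possible. A remembered site injects sampling noise only until it is first read. Closed walks through many distinct sites have small total weight. Finally, when exploration proceeds in rounds, the expected numbers of new sites per round have squares summing to $O(1+\tau)$.

**Organization.** Section 2 reviews earlier work. Section 3 presents the estimators and applies them to the spin models. Section 4 gives lower bounds and comparisons. The longer proofs are in the appendices.

## 2 Related Work

**Stochastic trace estimation.** Bravyi, Chowdhury, Gosset and Wocjan [4] estimate $\mathcal Z$ to relative error in time $2^n\,\mathrm{poly}(n,\tau,1/\epsilon)$ using stored vectors. Summing recursively over the midpoints of walks avoids this storage but takes time $N^{O(\log\tau)}$.

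For $z$, Edenhofer, Hasegawa and Le Gall [12] obtain cost $s^{\tilde O(\sqrt\tau)}/\epsilon^2$ by enumerating walks. Single weighted walks, including graph random features, have bounds that grow exponentially with the walk length when row sums exceed 1 [1, 6, 9, 11, 12]. All these methods allow arbitrary signs. We know of no earlier polynomial bound for all sign-free matrices.

**Quantum Monte Carlo.** Branching walkers are standard, and Grassberger [13] processes them depth first. Bravyi [3] analyzes their second moment for sign-free Hamiltonians, given a guiding state and a starting site supplied by a prover. Section 3.1 uses the same expansion. Our observation there is that a trace needs neither piece of advice.

Our main estimator combines exact propagation on a subspace, as in semistochastic projector Monte Carlo [17], with unbiased rounding, as in fast randomized iteration [15]. Here the subspace grows with the walk. Random truncation of a series follows Rhee and Glynn [19], and randomly stopped local exploration appears in [7]. The variance analysis uses the maximal inequality of Stein and Rota [20, 21].

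**Complexity of partition functions.** With arbitrary signs, additive estimation of $z$ for log-local Hamiltonians is complete for the one-clean-qubit class DQC1 [2, 10]. Our results put the sign-free case in classical randomized polynomial time. Quantum algorithms reach relative error at a cost proportional to $z^{-1/2}$ [4, 18]. Up to polynomial factors, Theorem 3.1 achieves the square of this cost in polynomial space.

Faster classical methods exist at higher temperatures. Mann [16] treats sign-free systems at high temperature. Guo, Cheng, Rebentrost and Pan [14] achieve subexponential time and polynomial space for local Hamiltonians when $\beta$ times the total interaction strength is $O(n)$. Our bounds need neither locality nor a restriction on $\beta$.

## 3 Remembering the Walk

Let $t_k=\mathrm{tr}(A^k)/N$. Then

$$z=\sum_{k\ge0}e^{-\tau}\frac{\tau^k}{k!}\,t_k. \tag{1}$$

It therefore suffices to draw $k\sim\mathrm{Poisson}(\tau)$ and estimate $t_k$. A walk $\omega=(\omega_0,\dots,\omega_k)$ has weight $w(\omega)=\prod_iA_{\omega_{i-1}\omega_i}$, and $Nt_k$ is the total weight of closed walks of length $k$.

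### 3.1 Branching Walk Estimator

We begin with an estimator that remembers nothing but its current path.

> **Algorithm 1: Branching Walk**
>
> 1. Draw $k\sim\mathrm{Poisson}(\tau)$ and place one walker at a uniform root $x$.
> 2. A walker of generation less than $k$ at site $y$ has a child at $y'$ with probability $A_{yy'}$, independently for each walker and each $y'$.
> 3. Traverse the family tree depth first. Return the number $\hat z$ of generation-$k$ walkers at $x$.

**Theorem 3.1 (Branching Walk).** *We have $\mathbb E\hat z=z$ and $\mathbb E\hat z^2\le(1+\tau)z$. The expected number of walkers is at most $1+\tau$, and at most $k+1$ are stored at once.*

*Proof.* Fix $k$ and $x$. A walk $\omega$ from $x$ occurs as a line of descent with probability $w(\omega)$, which gives unbiasedness. Averaged over $x$, generation $i$ has expected size $\mathbf 1^\top A^i\mathbf 1/N\le1$.

Two lines of descent evolve independently once they separate. Summing over their last common walker, and using that all entries of powers of $A$ are at most 1, gives

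$$\mathbb E[\hat z^2\mid k,x]\le\sum_{i=0}^k\sum_y(A^i)_{xy}\,\big((A^{k-i})_{yx}\big)^2\le(k+1)(A^k)_{xx}.$$

Averaging over $x$ and $k$ gives $z+\tau\,\mathrm{tr}(Ae^{-\tau(I-A)})/N\le(1+\tau)z$. □

Relative error $\epsilon$ thus costs $O((1+\tau)^2/(\epsilon^2z))$ row queries. This is best when $E$ is close to the ground energy $E_0$, and the estimator can find a suitable $E$ itself.

**Corollary 3.2 (Polynomial Space).** *For sign-free $H$, one can estimate $\mathcal Z$ to relative error $\epsilon$ with*

$$O\!\left(N(1+\tau)^2\big(\epsilon^{-2}+(1+\tau)\log(2+\tau)\big)\right)$$

*row queries and $O(s)$ operations per query, storing $O(\tau+\log(N/\epsilon))$ configurations.*

*Proof.* Let $F=Nz\ge e^{-\beta(E_0-E)}$. By Chebyshev's inequality, $\lceil400(1+\tau)N\rceil$ samples estimate $F$ within $\sqrt F/10$ with probability at least $3/4$. Take the median of $O(\log(2+\tau))$ such estimates.

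If the median is below $1/4$, then $F<0.31<1/e$, so $E+1/\beta<E_0$. In that case raise $E$ by $1/\beta$ and repeat. Otherwise $F\ge1/5$, and $O((1+\tau)N/\epsilon^2)$ fresh samples give relative error $\epsilon$.

There are at most $1+\tau$ stages, so a union bound covers all the medians. Markov's inequality and the Poisson tail bound let us abort at the stated time and memory limits with small failure probability. □

### 3.2 Remembering Walk Estimator (RWE)

Algorithm 1 flips new coins each time it passes through a site. RWE instead keeps a set $S_r$ of sites whose rows it has read, and sums exactly over walks inside that set. It uses randomness only to decide which rows to read next.

Fix $k\ge1$, since $t_0=1$, and let $\theta=k/(k+1)$. An *array* $u$ is a list of vectors $u(0),\dots,u(k)\in\mathbb R^N$, stored sparsely. Write $\tilde u=\sum_{i=0}^k\theta^iu(i)$, and let $\Pi_S$ be the coordinate projection onto $S$. The algorithm takes survival probabilities $1=q_0\ge q_1\ge\dots>0$.

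> **Algorithm 2: Remembering Walk Estimator**
>
> Draw a uniform root $x$ and, independently, $R\in\{0,\dots,k\}$ with $\mathbb P(R\ge r)=q_r$. Set $S_0=\{x\}$, $u_0(0)=e_x$, and $u_0(i)=0$ for $i>0$.
>
> **For** $r=0,\dots,R$:
>
> 1. **Read** the rows of $S_r$ that have not yet been read.
> 2. **Propagate.** With $g_r(-1)=0$, compute for $i=0,\dots,k$
> $$g_r(i)=u_r(i)+\Pi_{S_r}Ag_r(i-1),\qquad o_r(i)=(I-\Pi_{S_r})Ag_r(i-1).$$
> Record the score $T_r=g_r(k)_x$.
> 3. **Round the outflow.** For each $y$, let $p_{r,y}=\min\{1,(\tilde o_r)_y\}$ and independently draw $\xi_{r,y}\sim\mathrm{Bernoulli}(p_{r,y})$. If $\xi_{r,y}=1$, set $u_{r+1}(i)_y=o_r(i)_y/p_{r,y}$ for all $i$. All other entries of $u_{r+1}$ are zero.
> 4. **Remember.** Set $S_{r+1}=S_r\cup\{y:\xi_{r,y}=1\}$.
>
> **Return** $\hat t_k=\sum_{r\le R}T_r/q_r$.

The vectors $g_r(i)$ are supported on $S_r$ and $A$ is symmetric, so step 2 uses only rows already read. A round takes $O(ks|S_r|)$ operations.

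**Theorem 3.3 (Unbiasedness, Variance and Row Complexity).** *Let $A$ be any symmetric, entrywise nonnegative matrix with $\|A\|\le1$. Then $\mathbb E\hat t_k=t_k$, and the following hold.*

*(a) If $q_r=1$, then $\mathbb E\hat t_k^2\le64\,t_k$, and the expected number of rows read is at most $k+1$.*

*(b) If $q_r=(r+1)^{-3/5}$, then $\mathbb E\hat t_k^2\le C$ for an absolute constant $C$, and the expected number of rows read is at most $\sqrt{6(k+1)}$.*

The proof is in Appendix A. By (1), part (a) estimates $z$ with relative variance at most $64/z$. Part (b) estimates it with variance at most $C$ from at most $\sqrt{6(1+\tau)}$ rows in expectation. Other power series are handled similarly.

**Corollary 3.4 (Spectral Sums).** *Let $f(a)=\sum_k\alpha_ka^k$, and suppose $\|f\|_*=\sum_k|\alpha_k|(k+1)^{1/4}$ is finite. Then $O(\|f\|_*^2/\epsilon^2)$ rows suffice to estimate $\mathrm{tr}f(A)/N$ within $\epsilon$. In particular:*

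- *$z$ needs $O(\sqrt{1+\tau}/\epsilon^2)$ rows.*
- *$\frac1N\log\det K$ needs $O(\sqrt\kappa/\epsilon^2)$ rows, if $K$ is sign-free with spectrum in $[1/\kappa,1]$.*

*Proof.* Let $W=\sum_k|\alpha_k|(k+1)^{-1/4}$. If $\epsilon^2\ge W\|f\|_*$, then Cauchy–Schwarz gives $\sum_k|\alpha_k|\le\epsilon$, and we output 0.

Otherwise draw $k$ with probability $\pi_k=|\alpha_k|(k+1)^{-1/4}/W$, and output $\alpha_k\hat t_k/\pi_k$ using part (b). This is unbiased, has second moment at most $CW\|f\|_*$, and reads at most $\sqrt6\|f\|_*/W$ rows in expectation. Average $O(W\|f\|_*/\epsilon^2)$ copies, and apply Chebyshev's inequality to the error and Markov's to the cost.

For (1), Jensen's inequality gives $\|f\|_*\le(1+\tau)^{1/4}$. For the determinant, write $K=I-(1-1/\kappa)A$. Then $|\alpha_k|=(1-1/\kappa)^k/k$ for $k\ge1$, so $\|f\|_*=O(\kappa^{1/4})$. □

### 3.3 Adaptation for the TFIM and the SK Model

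Let $H=-\sum_{i<j}J_{ij}Z_iZ_j-\sum_ih_iX_i$ with $h_i\ge0$. The couplings occur only on the diagonal, so $H$ is sign-free however frustrated they are. Each row has at most $n+1$ entries, and we may start from

$$-E=\Lambda/2=\sum_{i<j}|J_{ij}|+\sum_ih_i.$$

For polynomially bounded couplings and fields, Corollary 3.2 gives time $2^n\,\mathrm{poly}(n,\beta,1/\epsilon)$ on any coupling graph, including the complete graph of the SK model.

### 3.4 Adaptation for the XXZ Model

For $H=\sum_{i<j}J_{ij}(X_iX_j+Y_iY_j+\Delta Z_iZ_j)$, the nonzero off-diagonal entries are $2J_{ij}$. The model is sign-free for every $\Delta$ if all $J_{ij}\le0$. If all $J_{ij}\ge0$ and the coupling graph is bipartite, conjugating by $Z_i$ on one side makes it sign-free.

In general, let $H^+$ have the diagonal of $H$ and off-diagonal entries $-|H_{xy}|$. Choose $E$ and $\Lambda$ for $H^+$, and run either estimator on $H^+$ while also tracking the sign of each walk. For RWE this means keeping a signed copy of each array, driven by the same coins.

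Each closed walk is counted without bias (see Section A.3 for RWE), so the signed output is unbiased. Its absolute value is at most the unsigned output. The additive guarantees are therefore unchanged. The relative variance bounds acquire the factor $(\mathcal Z^+/\mathcal Z)^2$, where $\mathcal Z^+=\mathrm{tr}\,e^{-\beta H^+}$.

## 4 Lower Bounds and Comparisons

### 4.1 Optimality of RWE

**Theorem 4.1 (Row Lower Bound).** *Let $\tau\ge256$ and $\epsilon\le1/800$. Suppose a randomized algorithm estimates $\mathrm{tr}(e^{-\tau H})/N$ within $\epsilon$ for every sign-free $H$ with spectrum in $[0,1]$. Then it needs $\Omega(\sqrt\tau/\epsilon^2)$ row queries. This holds already for $s=O(\sqrt\tau)$ and $n=O(\sqrt\tau+\log(1/\epsilon))$.*

The proof is in Appendix B. The algorithm may be biased and adaptive, and may use unlimited time and memory.

The factor $N$ in Corollary 3.2 is also necessary in this query model. Lowering one unknown diagonal entry of $-\sum_iX_i$ by $2n$ raises $\mathcal Z$ at $\beta=1$ from $(2\cosh1)^n$ to at least $e^{2n}$. Detecting this change is unstructured search.

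### 4.2 Comparison with Weighted Walks

The exponential dependence on $\beta n$ in the variance bound of [11] cannot be removed by a better analysis.

**Proposition 4.2 (Variance of HWE).** *Let $H=-\sum_{i\le n/2}Z_{2i-1}Z_{2i}-\sum_iX_i$, with $n$ even and large. For every $\beta\ge1$ and every halting probability, one sample $\hat{\mathcal Z}$ of the Vanilla HWE satisfies*

$$\mathbb E\hat{\mathcal Z}^2/\mathcal Z^2\ge\exp\big(\beta n/10-O(n+\log\beta)\big).$$

The proof is in Appendix C. Table 1 compares the estimators on this example.

**Table 1:** One-sample guarantees with $E=E_0$. The last three rows hold for every sign-free $H$.

| Estimator | Expected row queries | Second moment |
|---|---|---|
| Vanilla HWE [11] | set by the halting probability | $\ge e^{\beta n/10-O(n+\log\beta)}z^2$ |
| Branching Walk | $O(1+\tau)$ | $\le(1+\tau)z$ |
| RWE (a) | $\le1+\tau$ | $\le64z$ |
| RWE (b) | $\le\sqrt{6(1+\tau)}$ | $O(1)$ |

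## 5 Conclusion

The normalized partition function of a sign-free Hamiltonian has row complexity $\Theta(\sqrt\tau/\epsilon^2)$, and an unbiased local estimator attains it. For relative error, depth-first branching matches the running time of stored-vector methods up to polynomial factors while using polynomial memory. The exponential cost of cooling in HWE is thus avoidable for all transverse field Ising models, including spin glasses.

## References

[1] S. Apers, S. Gribling, S. Sen, and D. Szabó. A (simple) classical algorithm for estimating Betti numbers. *Quantum*, 7, 2023.

[2] F. G. S. L. Brandão. *Entanglement Theory and the Quantum Simulation of Many-Body Physics*. PhD thesis, Imperial College London, 2008.

[3] S. Bravyi. Monte Carlo simulation of stoquastic Hamiltonians. arXiv:1402.2295.

[4] S. Bravyi, A. Chowdhury, D. Gosset, and P. Wocjan. On the complexity of quantum partition functions. arXiv:2110.15466.

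[5] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

[6] C. Cade and A. Montanaro. The quantum complexity of computing Schatten $p$-norms. arXiv:1706.09279.

[7] B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 34, 2005.

[8] A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. A. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

[9] K. Choromanski. Taming graph kernels with random features. *ICML*, 2023.

[10] A. N. Chowdhury, R. D. Somma, and Y. Subaşı. Computing partition functions in the one clean qubit model. arXiv:1910.11842.

[11] A. Dubey, A. Sehanobish, and K. Choromanski. Walking the hypercube: Unbiased quantum partition functions without the matrix. *NeurIPS*, 2026. arXiv:2612.17359.

[12] R. Edenhofer, A. Hasegawa, and F. Le Gall. Dequantization and hardness of spectral sum estimation. arXiv:2509.20183.

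[13] P. Grassberger. Pruned-enriched Rosenbluth method. *Physical Review E*, 56, 1997.

[14] N. Guo, B. Cheng, P. Rebentrost, and F. Pan. Classical algorithms for quantum many-body systems in equilibrium. arXiv:2612.15446.

[15] L.-H. Lim and J. Weare. Fast randomized iteration. *SIAM Review*, 59, 2017.

[16] R. L. Mann. Fast algorithms for stoquastic spin systems. arXiv:2608.19489.

[17] F. R. Petruzielo, A. A. Holmes, H. J. Changlani, M. P. Nightingale, and C. J. Umrigar. Semistochastic projector Monte Carlo method. *Physical Review Letters*, 109, 2012.

[18] D. Poulin and P. Wocjan. Sampling from the thermal quantum Gibbs state and evaluating partition functions with a quantum computer. *Physical Review Letters*, 103, 2009.

[19] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[20] G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bulletin of the AMS*, 68, 1962.

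[21] E. M. Stein. On the maximal ergodic theorem. *PNAS*, 47, 1961.

## A Proof of Theorem 3.3

For the analysis, run all rounds $0,\dots,k$ regardless of $R$. Write $T_{\ge r}=\sum_{j\ge r}T_j$ and $T=T_{\ge0}$. All arrays are nonnegative. By induction $u_r(i)=0$ for $i<r$, so $u_{k+1}=0$. Steps 2 and 3 give

$$g_r(i)+o_r(i)=u_r(i)+Ag_r(i-1),\qquad \mathbb E[u_{r+1}\mid\text{root and earlier rounds' coins}]=o_r. \tag{2}$$

### A.1 Number of rows read

Let $n_r=\mathbb E|S_r\setminus S_{r-1}|$, with $S_{-1}=\emptyset$.

**Lemma A.1.** *We have $\sum_rn_r\le k+1$ and $\sum_rn_r^2\le k+1$.*

*Proof.* Let $G=(I-\theta A)^{-1}$. This matrix is symmetric and entrywise nonnegative, and $\|G\|\le k+1$. Averaging over the root and the coins, define

$$m_r=N\,\mathbb E\tilde u_r,\qquad v_r=N\,\mathbb E\tilde g_r,\qquad m_r'=m_r-(I-\theta A)v_r.$$

Then $m_0=\mathbf 1$ and $v_r\ge m_r\ge0$ entrywise. Multiplying the first identity of (2) by $\theta^i$ and summing gives

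$$\tilde u_r-(I-\theta A)\tilde g_r=\tilde o_r+\theta^{k+1}Ag_r(k).$$

Hence $m_r'\ge m_{r+1}\ge0$. Every $y\in S_r\setminus S_{r-1}$ has $(\tilde u_r)_y\ge1$, so

$$n_r\le\mathbf 1^\top m_r/N\le\|m_r\|_2/\sqrt N.$$

For the first claim, note that $m_r\le v_r=G(m_r-m_r')\le G(m_r-m_{r+1})$. Summing over $r$ gives $\sum_rn_r\le\mathbf 1^\top G\mathbf 1/N\le k+1$.

For the second, let $\Phi(m)=m^\top Gm$, which is monotone on nonnegative vectors. Then

$$\Phi(m_r)-\Phi(m_{r+1})\ge\Phi(m_r)-\Phi(m_r')=v_r^\top(m_r+m_r')\ge\|m_r\|_2^2\ge Nn_r^2.$$

Sum over $r$ and use $\Phi(\mathbf 1)\le(k+1)N$. □

### A.2 Moments of the total score

Fix the root $x$, and let $a^*(y)=\sup_{j\ge0}(A^j)_{yx}\le1$. The next lemma is a case of the Stein–Rota inequality [20, 21]. We include Rota's argument.

**Lemma A.2.** $\sum_ya^*(y)^2\le8$.

*Proof.* Restrict $A$ to the connected component of $x$. If it vanishes there, the claim is immediate. Otherwise let $\lambda\in(0,1]$ be its Perron eigenvalue and $\psi>0$ the unit Perron vector. The matrix $P_{yy'}=A_{yy'}\psi_{y'}/(\lambda\psi_y)$ defines a reversible Markov chain $(U_j)$, which we start from its stationary law $\psi^2$.

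For $\phi\ge0$, put $h=\phi/\psi$. By reversibility,

$$(P^jh)(U_j)=\mathbb E[h(U_0)\mid U_j,U_{j+1},\dots].$$

This is a reverse martingale, and its conditional expectation given $U_0$ is $(P^{2j}h)(U_0)$. The inequalities of Jensen and Doob give

$$\mathbb E\sup_j(P^{2j}h)(U_0)^2\le4\,\mathbb Eh(U_0)^2=4\|\phi\|_2^2.$$

Since $A^{2j}\phi\le\psi\cdot P^{2j}h$ entrywise, we get $\|\sup_jA^{2j}\phi\|_2^2\le4\|\phi\|_2^2$. Apply this to $\phi=e_x$ and $\phi=Ae_x$. □

**Lemma A.3.** *Conditionally on $x$, we have $\mathbb ET=(A^k)_{xx}$, $\mathbb ET^2\le64(A^k)_{xx}$, and $\mathbb ET^4\le C_4$ for an absolute constant $C_4$.*

*Proof.* Let $a_i=A^{k-i}e_x$, and write $\langle u,a\rangle=\sum_iu(i)^\top a_i$. Pair (2) with $a_i$ and sum over $i$. Since $Aa_i=a_{i-1}$, the sum telescopes to

$$\langle u_r,a\rangle=T_r+\langle o_r,a\rangle.$$

Now sum over $r$, using $\langle u_0,a\rangle=(A^k)_{xx}$ and $u_{k+1}=0$. This gives

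$$T=(A^k)_{xx}+\sum_{r,y}(\xi_{r,y}-p_{r,y})\,b_{r,y},\qquad b_{r,y}=\frac1{p_{r,y}}\sum_io_r(i)_y\,(a_i)_y, \tag{3}$$

where we set $b_{r,y}=0$ if $p_{r,y}\in\{0,1\}$. In the remaining case $p_{r,y}=\sum_i\theta^io_r(i)_y$. Since $\theta^k\ge1/e$, we have $0\le b_{r,y}\le e\,a^*(y)$.

Reveal the coins one at a time, ordered by round and then by site. The partial sums of (3) form a martingale $M_t=\mathbb E[T\mid\mathcal F_t]\ge0$ with $M_0=(A^k)_{xx}\le1$. This proves the first claim.

Its increments satisfy $|\Delta_t|\le e$. The increment for coin $(r,y)$ has conditional variance $V_t\le e^2p_{r,y}\,a^*(y)^2$. A site is added at most once, so $\sum_r\xi_{r,y}\le1$. The remaining values $p_{r,y}$ at a site therefore always have conditional expected sum at most 1. By Lemma A.2,

$$\mathbb E\Big[\sum_{t'\ge t}V_{t'}\,\Big|\,\mathcal F_{t-1}\Big]\le e^2\sum_ya^*(y)^2\le60. \tag{4}$$

For the second moment, let $\sigma$ be the first time $M_t>1$, or the final time if there is none. Then $M_\sigma\le1+e$, $\mathbb EM_\sigma=M_0$ and $\mathbb P(M_\sigma>1)\le M_0$. By (4),

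$$\mathbb ET^2=\mathbb EM_\sigma^2+\mathbb E(T-M_\sigma)^2\le(1+e)M_0+60M_0\le64M_0.$$

For the fourth moment, (4) gives

$$\mathbb E\Big(\sum_tV_t\Big)^2\le2\sum_t\mathbb E\Big[V_t\sum_{t'\ge t}V_{t'}\Big]\le2\cdot60^2,\qquad \sum_t\mathbb E\Delta_t^4\le60e^2.$$

The Burkholder–Rosenthal inequality [5] bounds $\mathbb E(\sum_t\Delta_t)^4$ by an absolute constant times the sum of these two quantities. □

### A.3 Late rounds contribute little

Let $|\omega|$ be the number of distinct sites visited by $\omega$.

**Lemma A.4.** *The closed walks of length $k\ge1$ satisfy $\sum_\omega w(\omega)|\omega|\le2N$.*

*Proof.* Let $A_{-y}$ be $A$ with row and column $y$ deleted. The closed walks that visit $y$ have total weight $\mathrm{tr}A^k-\mathrm{tr}A_{-y}^k$. For nondecreasing $\varphi$, Cauchy interlacing gives

$$\mathrm{tr}\,\varphi(A)-\mathrm{tr}\,\varphi(A_{-y})\le\varphi(\lambda_{\max}(A)).$$

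For odd $k$, take $\varphi(t)=t^k$. For even $k$, apply $\varphi(t)=\max(t,0)^k$ to both $A$ and $-A$, and add. In either case the weight is at most 2. Now sum over $y$. □

**Lemma A.5.** *For a uniform root, $\mathbb ET_{\ge r}\le2/(r+1)$.*

*Proof.* Follow a closed walk $\omega$ from $x$, with $w(\omega)>0$, through the algorithm. It starts in round 0 with multiplier 1. It stays in round $j$ until it first steps to some $y\notin S_j$. At that step its multiplier is multiplied by $\xi_{j,y}/p_{j,y}$. If the coin succeeds, the walk continues from $y$ in round $j+1$. Otherwise it is discarded.

Let $\mu(\omega)$ be the final multiplier. Each round contributes at most one factor, of conditional mean 1, so $\mathbb E[\mu(\omega)\mid x]=1$. Expanding step 2 shows that $T_j$ is the sum of $w(\omega)\mu(\omega)$ over the walks that finish in round $j$.

A surviving walk enters a new site whenever its round increases. Hence

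$$T_{\ge r}\le\sum_{\omega:\,\omega_0=x,\ |\omega|\ge r+1}w(\omega)\mu(\omega).$$

Take expectations, average over $x$, and apply Lemma A.4. □

### A.4 Completing the proof

Since $R$ is independent of the root and the coins, $\mathbb E\hat t_k=\mathbb ET=t_k$, and the expected number of rows read is $\sum_rq_rn_r$. Part (a) now follows from Lemmas A.1 and A.3.

For part (b), Cauchy–Schwarz and Lemma A.1 give

$$\sum_rq_rn_r\le\Big(\sum_{r\ge0}(r+1)^{-6/5}\Big)^{1/2}\sqrt{k+1}\le\sqrt{6(k+1)}.$$

With the convention $1/q_{-1}=0$,

$$\mathbb E\hat t_k^2=\sum_{r,r'}\frac{\mathbb E[T_rT_{r'}]}{q_{\min(r,r')}}=\sum_r\Big(\frac1{q_r}-\frac1{q_{r-1}}\Big)\mathbb ET_{\ge r}^2.$$

The coefficient is at most $(r+1)^{-2/5}$. Hölder's inequality and Lemmas A.3 and A.5 give

$$\mathbb ET_{\ge r}^2\le(\mathbb ET_{\ge r})^{2/3}(\mathbb ET^4)^{1/3}=O\big((r+1)^{-2/3}\big).$$

Since $2/5+2/3>1$, the sum is bounded by an absolute constant. □

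## B Proof of Theorem 4.1

**Blocks.** Let $d=\lfloor\sqrt\tau/4\rfloor\ge4$ and $c=1/4+2/\tau$. On $d$ spins, define the block of *type* $j\in\{0,\dots,d\}$ by

$$H_j=cI-\frac1\tau\sum_{i=1}^dX_i+\frac14\prod_{1\le i\le d,\ i\ne j}Z_i.$$

Every block is sign-free. The operator $\Sigma_j=\sum_{i\ne j}X_i$ anticommutes with the product of the $Z_i$. Hence $K_j=-\Sigma_j/\tau+\frac14\prod_{i\ne j}Z_i$ satisfies $K_j^2=\frac1{16}I+\Sigma_j^2/\tau^2$. Its eigenvalues therefore have absolute values in $[\frac14,\frac14+\frac1{8\tau}]$.

The spectrum of $K_j$ is symmetric about zero, because conjugation by $X_l\prod_{i\ne j}Z_i$, for any $l\ne j$, reverses its sign. We have $H_0=cI+K_0$. For $j\ge1$ we have $H_j=cI+K_j-X_j/\tau$, where $K_j$ does not act on spin $j$. Thus all blocks have spectrum in $[0,1]$.

Let $z_j=2^{-d}\,\mathrm{tr}\,e^{-\tau H_j}$ and $\eta=e^{-\tau c}\cosh(\tau/4)\ge e^{-2}/2$. Then $z_0\le\eta e^{1/8}$ and $z_1=\dots=z_d\ge\eta\cosh1$. It follows that $z_1-z_0\ge1/40$.

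**Instances.** Suppose the algorithm makes $Q\le d/\epsilon^2$ queries, since otherwise we are done. Let $B$ be the least power of two with $B\ge100(d/\epsilon^2)^2$. Take $H$ to be a direct sum of $B$ independent blocks. Each has type 0 with probability $1-p$, and otherwise a uniform type in $\{1,\dots,d\}$. Relabel all sites by a uniform permutation, as in [8].

We compare $p=1/4$ with $p=1/4+\delta$, where $\delta=200\epsilon\le1/4$. The two means of $z$ differ by at least $5\epsilon$. By Chebyshev's inequality, $z$ is within $\epsilon$ of its mean with probability at least $0.99$. The algorithm therefore identifies $p$ with probability at least $2/3-0.01$.

**What a query reveals.** Call a label *fresh* if it has appeared in no earlier query or answer. A fresh label lies in a previously visited block with probability at most $Q/B$. Except with probability $Q^2/B\le0.01$, every fresh query thus opens a new block at a uniform site. Its diagonal entry is $c\pm\frac14$, with a fair sign independent of the block's type.

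Any other new query is a neighbor, along some direction $j$, of a site already queried. The two diagonal entries agree exactly when the block has type $j$. In coordinates relative to the first site queried in each block, the off-diagonal entries and the labels can be generated without knowing any types.

The algorithm can therefore be simulated, up to error $0.01$, with $Q$ questions of the form "does block $b$ have type $j$?", where $j\ge1$. The transcripts of the simulation under the two values of $p$ must have total variation distance at least $1/4$.

**Information per question.** After $i$ distinct negative answers about a block, a new question about it is answered positively with probability $\pi(p)=p/(d-pi)$. For $p\in[\frac14,\frac12]$,

$$\frac1{4d}\le\pi(p)\le\frac12,\qquad 0\le\pi'(p)\le\frac4d.$$

The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Each question thus contributes at most $128\delta^2/d$. Repeated questions, and questions about a block whose type is known, contribute nothing.

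The chain rule and Pinsker's inequality give $128Q\delta^2/d\ge1/8$. Hence $Q=\Omega(\sqrt\tau/\epsilon^2)$. □

## C Proof of Proposition 4.2

Let $|H|$ be the entrywise absolute value of $H$, and let $W$ be the diagonal matrix of its row sums. The Vanilla walk halts with probability $p$ at each step, and otherwise moves from $u$ to $v$ with probability $|H_{uv}|/W_{uu}$. Its feature vector $\phi$ is supported on its endpoint, where it equals the importance weight for $e^{-\beta H/2}$.

One sample is $N\langle\phi^{(1)},\phi^{(2)}\rangle$ for two independent walks from a uniform root. Rademacher probes can only increase its second moment, by conditional Jensen.

Let $c_{uv}=\mathbb E\phi_v^2$ for a walk from $u$. Then

$$\mathbb E\hat{\mathcal Z}^2\ge N\sum_{u,v}c_{uv}^2\ge\frac1N\Big(\sum_{u,v}c_{uv}\Big)^2.$$

Let $\rho$ be the spectral radius of $W|H|$. Using $\mathbf 1^\top(W|H|)^L\mathbf 1\ge\rho^L$ and $4^L(L!)^2\le(2L+1)!$, we get

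$$\sum_{u,v}c_{uv}=\sum_{L\ge0}\frac{(\beta/2)^{2L}\,\mathbf 1^\top(W|H|)^L\mathbf 1}{(L!)^2\,p(1-p)^L}\ge\frac{\sinh(\beta\sqrt\rho)}{\beta\sqrt\rho}.$$

Write $n=2m$. Each pair of spins has ground energy $-\sqrt5$ and ground-state correlation $\langle ZZ\rangle=1/\sqrt5$. Let $\chi>0$ be the product ground state. For $u$ drawn from $\chi^2$, the ratio $W_{uu}/m$ is at least 2 and tends in probability to $2+1/\sqrt5$. Testing $W^{1/2}|H|W^{1/2}$ on the vector $W^{-1/2}\chi$ gives

$$\rho\ge\frac{\chi^\top|H|\chi}{\chi^\top W^{-1}\chi}\ge(2\sqrt5+1-o(1))\,m^2\ge(\sqrt5+0.1)^2m^2$$

for large $m$. Combining these bounds with $\mathcal Z\le2^ne^{\sqrt5\beta m}$ proves the claim. □

## D Limitations

Our optimality result concerns row queries and additive error. RWE (b) performs $O(s(1+\tau)^{5/2})$ operations per sample in expectation, which we do not claim is optimal. The lower bound uses hidden labels, so it does not constrain algorithms that are given a list of couplings.

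For extensive spin systems at low temperature, $z$ is usually exponentially small. The useful guarantees are then the relative ones, in Corollary 3.2 and Theorem 3.3(a). We have not determined the optimal power of $\tau$ for relative error. The polynomial-space guarantee is proved for Algorithm 1, whereas RWE stores every row it reads during a sample.

The results are theoretical, and the operation counts assume exact arithmetic and exact sampling.
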